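# Matroid Coflow Scheduling with Few Tasks per Job

Claude

*Autonomous unpublished manuscript*

## Abstract

Im, Moseley, Pruhs and Purohit gave a 2-approximation for the total weighted completion time of matroid coflows with unit length tasks. We ask how far this factor can be lowered when each job has at most $g$ tasks. Assuming the Unique Games Conjecture, we show that ratio $2-O(1/\log g)$ is NP-hard to achieve, even for concurrent open shop.

We complement this with a randomized algorithm for every matroid. It allows task lengths and release times written in unary, and has expected cost at most $(2-\Omega(1/\log g))\,\mathrm{OPT}+\sum_j w_j$. The lower bound also applies to guarantees with this additive term, and preemptive concurrent open shop does not need the term. For unit length tasks and any matroid, we obtain ratio $2-\Omega(1/\log^4 g)$ with no additive term.

**Keywords and phrases** Coflow Scheduling, Concurrent Open Shop, Hardness of Approximation, Pairwise Independence

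## 1 Introduction

A coflow is a group of data transfers that is useful only when all of them have finished [7]. Im, Moseley, Pruhs and Purohit [14] studied coflows whose simultaneous transfers are constrained by a matroid, as happens when data is gathered at one sink of a network.

In their model, each job $j\in J$ has a weight $w_j$, a release time $r_j$ and a set $U_j$ of tasks. Task $e$ needs $p_e$ time slots. The tasks processed in a slot must be independent in a given matroid on $U=\bigcup_j U_j$. Job $j$ completes at the time $C_j$ when its last task does, and the goal is to minimize $\sum_j w_jC_j$. Preemptive concurrent open shop is the case of a partition matroid with one part per machine.

The main result of [14] is a 2-approximation for unit length tasks. No smaller constant is possible unless $P=NP$ [22]. That hardness result places no limit on the size of a job, so it does not say what can be achieved when each coflow has few transfers. We study this question in terms of the *width* $g=\max_j|U_j|$. The number of jobs and the rank of the matroid are unrestricted.

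### 1.1 Our Contributions

Let $W=\sum_j w_j$. Our main result is a lower bound.

▶ **Theorem 1.** *Assume the Unique Games Conjecture. There is a constant $c_1$ such that, for every sufficiently large $g$, it is NP-hard to find a schedule of cost at most $(2-c_1/\log g)\,\mathrm{OPT}+W$. This holds for concurrent open shop with unit weights, no release times, and total processing requirement at most $g$ per job.*

Splitting the tasks shows that Theorem 1 also holds for partition matroids with at most $g$ unit length tasks per job. A proof of the Unique Games Conjecture was recently released [19]. Given that result, the assumption can be dropped.

The order $1/\log g$ is optimal, and general matroids do not allow a stronger bound.

▶ **Theorem 2.** *There are a constant $c_2>0$ and a randomized polynomial-time algorithm with the following guarantee. On any matroid coflow instance of width at most $g$, where $g\ge2$ and lengths and release times are in unary, its expected cost is at most $(2-c_2/\log g)\,\mathrm{OPT}+W$. For preemptive concurrent open shop the term $W$ can be omitted.*

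▶ **Corollary 3.** *Assume the Unique Games Conjecture and $NP\not\subseteq BPP$, and let all times be in unary. As $g\to\infty$, the best ratio of a randomized polynomial-time algorithm for preemptive concurrent open shop of width $g$ is $2-\Theta(1/\log g)$. The same holds for matroid coflows if an additive term $W$ is allowed.*

For unit length tasks, we can remove the additive term for every matroid at some cost in the exponent.

▶ **Theorem 4.** *For matroid coflows with at most $g\ge 2$ unit length tasks per job and release times in unary, there is a randomized polynomial-time algorithm with expected ratio $2-\Omega(1/\log^4 g)$.*

Theorem 1 shows that the exponent 4 cannot be lowered below 1. We do not determine its best value, and we have not optimized any constants.

The lower bound has two new ingredients. The first is that $k$ unit tasks on one machine can be given *pairwise independent*, uniformly random deadlines in $\{2,\dots,k\}$ that are *always* feasible. Pairwise independence lets us hide a good schedule. The second is a mixture of machine types. A machine with $k$ tasks costs the hidden schedule a relative delay of about $1/k$. At width $g$, such machines obstruct only sets that contain roughly a $g^{-1/k}$ fraction of the jobs or more. Balancing these effects for a single $k$ gives $2-O(\log\log g/\log g)$. We remove the $\log\log g$ by using many values of $k$, with lighter loads on the machines that have fewer tasks.

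The algorithm reduces the problem to meeting deadlines, as in [14], but it perturbs the deadlines of different jobs independently. We use matroid exchanges to move work from delayed jobs to advanced jobs. The side effects of these exchanges on any one task nearly cancel.

### 1.2 Related Results

Concurrent open shop without release times has 2-approximations [10, 17]. Hardness of $2-\epsilon$ was shown under the Unique Games Conjecture by Bansal and Khot [4], and assuming only $P\ne NP$ by Sachdeva and Saket [22]. Like them, we view jobs as vertices and machines as hyperedges. We know of no earlier work that determines how the threshold depends on the width.

The closest analogue is vertex cover in graphs of degree $d$, whose threshold under the Unique Games Conjecture is $2-\Theta(\log\log d/\log d)$ [1, 12]. By Theorem 1, the scheduling threshold approaches 2 faster.

Lindermayr, Liu and Megow [15] give a $(2+\epsilon)$-approximation for continuous schedules under any packing polytope. They also use the width as a parameter, for non-clairvoyant scheduling. For matching coflows, Rohwedder and Schnaars [21] obtain ratio $2+\epsilon$ when $W$ is small compared with OPT, and Cherniavskii et al. [6] obtain $58/21$ without release times.

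Our proofs borrow several standard tools. The long code test is that of Austrin and Mossel [2]. The degree reduction uses expanders, in the spirit of [20], and hitting sets for rectangles [16]. Our time transformations average the stretched schedules used in [14, 23], and are kernels in the sense of [3]. We also use multiple symmetric exchange [11], Hedge [9], greedy submodular cover [24] and round-or-cut [5].

### 1.3 Organization

Section 2 fixes notation, and Section 3 proves Theorem 1. Section 4 constructs random deadlines from a vector of reference times. Section 5 finds good reference times and proves Theorem 2. Section 6 proves Theorem 4.

## 2 Definitions and Notations

Slot $t$ is the interval $(t-1,t]$, and job $j$ can be processed only after the integer time $r_j$. Weights and lengths are positive integers. The matroid has no loops and is given by an independence oracle. Its rank function is $\rho$, and
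$$P=\{x\ge0: x(A)\le\rho(A)\text{ for all }A\subseteq U\}.$$

An *integer schedule* processes an independent set in each slot, and OPT is the least cost of such a schedule. A *continuous schedule* is a measurable function $y:(0,\infty)\to P$ that respects the release times. It *delivers* $\int_0^Dy_e$ units to task $e$ by time $D$.

We use the following results. They extend to unary lengths by splitting each task into parallel unit tasks.

▶ **Proposition 5** ([14, Theorem 1 and Section 4.3]). *An integer schedule of cost at most $2\,\mathrm{OPT}$ can be found in polynomial time. If a continuous schedule meets given integer deadlines, then an integer schedule meeting them can be found in polynomial time.*

## 3 The Lower Bound

Subsection 3.1 gives the single-machine gadget. Subsection 3.2 combines it with Unique Games, and Subsection 3.3 turns the result into a scheduling instance of small width.

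### 3.1 Pairwise Independent Deadlines

▶ **Lemma 6.** *For every $k\ge2$ there are pairwise independent random variables $X_1,\dots,X_k$, each uniform on $\{2,\dots,k\}$, such that in every outcome $|\{i:X_i\le t\}|\le t$ for all integers $t\ge 0$.*

**Proof.** Choose $b\in\{2,\dots,k\}$ with probability $\frac{k}{k-1}\cdot\frac1{b(b-1)}$. These probabilities sum to 1. Take $b$ copies of $b$ and one copy of each of $b+1,\dots,k$, and put these $k$ numbers in uniformly random order. The counting condition is immediate.

Let $n_a$ be the number of copies of $a$. Then $\mathbb E[n_a(n_a-1)]=k/(k-1)$. If $a<a'$ and $n_a>0$, then $n_{a'}=1$. Hence
$$\mathbb E[n_an_{a'}]=\mathbb E[n_a]=\frac{k}{k-1}\Big(\frac1{a-1}+\sum_{b=2}^{a-1}\frac1{b(b-1)}\Big)=\frac k{k-1}.$$
Dividing by $k(k-1)$, we see that any two positions take any given pair of values with probability $1/(k-1)^2$. ◀

Fix $L=8^h$ for an integer $h\ge1$. For each *type* $i\in\{0,\dots,h-1\}$, set
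$$k_i=L/2^i,\qquad p_i=2^i(L-8^i),\qquad \delta_i=2^{-2^i}.$$
A machine of type $i$ will have $k_i$ tasks of length $p_i$. Note that
$$k_ip_i=L^2-8^iL\qquad\text{and}\qquad \delta_i^{k_i}=2^{-L}.\tag{1}$$

Let $q\ge L$ be a common multiple of the numbers $k_i-1$, and let $\Omega=\{1/q,2/q,\dots,1\}$. Call a vector in $\Omega^k$ *spread* if, for every $\theta\in\Omega$, at most $k\theta+2$ of its entries are at most $\theta$.

Apply Lemma 6 with $k=k_i$. Independently replace each value $X$ by a uniformly random $\theta\in\Omega$ with $1+\lceil(k_i-1)\theta\rceil=X$. This gives a pairwise independent distribution $\mu_i$ on $\Omega^{k_i}$ that has uniform marginals and is supported on spread vectors.

### 3.2 Constructing the Tuples

A unique game consists of a biregular bipartite graph $(A,A',E)$ and a permutation $\pi_{ab}$ of an alphabet $[n]$ for each edge. A labeling $\Lambda$ satisfies the edge $ab$ if $\pi_{ab}(\Lambda(b))=\Lambda(a)$. The Unique Games Conjecture [8], in its standard biregular form, states the following. For every $\epsilon'>0$ there is an $n$ for which it is NP-hard to distinguish games where a $1-\epsilon'$ fraction of the edges can be satisfied from games where at most an $\epsilon'$ fraction can.

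We also use a theorem of Mossel [18], in a special case of [2, Theorem 2.5]. Let $\mu$ be a pairwise independent distribution of full support on $\Omega^k$ with uniform marginals, and let $\epsilon>0$. Then there are $\tau,d>0$, independent of $n$, with the following property. If $f:\Omega^n\to[0,1]$ has $\mathrm{Inf}_l^{\le d}(f)<\tau$ for every coordinate $l$, then
$$\mathbb E\big[f(x_1)\cdots f(x_k)\big]\ge(\mathbb Ef)^k-\epsilon/2.\tag{2}$$
Here the $n$ columns $(x_1(l),\dots,x_k(l))$ are independent samples of $\mu$. The low-degree influences $\mathrm{Inf}^{\le d}_l(f)$ are convex in $f$, lie in $[0,1]$, and sum to at most $d$.

▶ **Lemma 7.** *Assume the Unique Games Conjecture, and fix $L$ and a rational $\epsilon\in(0,1)$. Consider inputs consisting of a set $V$, an integer $N$ and, for each type $i$, a list $\mathcal T_i$ of tuples in $V^{k_i}$. Each $v\in V$ occurs exactly $N$ times in each position of each list. It is NP-hard to distinguish the following cases.*

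- *Yes: some map $\theta:V\to\Omega$ takes all values equally often and, for each $i$, sends at least a $1-\epsilon$ fraction of $\mathcal T_i$ to spread vectors.*
- *No: for each $i$ and each $S\subseteq V$, at least a $(|S|/|V|)^{k_i}-\epsilon$ fraction of the tuples of $\mathcal T_i$ lie inside $S$.*

**Proof.** Let $\mu_i'$ sample from $\mu_i$ with probability $1-\epsilon/2$, and uniformly from $\Omega^{k_i}$ otherwise. It is pairwise independent and has full support. Choose $\tau,d$ so that (2) holds for every $\mu_i'$. Then take a unique game with $\epsilon'$ sufficiently small.

Let $V=A'\times\Omega^n$. To generate a tuple of type $i$, with $k=k_i$, choose a uniform $a\in A$ and independent uniform neighbors $b_1,\dots,b_k$. Choose $x_1,\dots,x_k$ with independent columns from $\mu_i'$, and output $\big((b_s,x_s\circ\pi_{ab_s})\big)_{s\le k}$. Every position is uniform on $V$. All probabilities are rational with a polynomially bounded common denominator. We can therefore write these distributions as lists of a common length $N|V|$.

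Suppose $\Lambda$ satisfies a $1-\epsilon'$ fraction of the edges. Put $\theta(b,x)=x(\Lambda(b))$, which takes all values equally often. With probability at least $1-k\epsilon'$ all $k$ chosen edges are satisfied, and then $\theta$ sends the tuple to column $\Lambda(a)$. That column is spread with probability at least $1-\epsilon/2$. This gives the Yes case.

Suppose instead that no labeling satisfies more than an $\epsilon'$ fraction. Given $S$, let $f_b$ be the indicator of $\{x:(b,x)\in S\}$, and let $f_a(x)=\mathbb E_{b\sim a}f_b(x\circ\pi_{ab})$. Let $\beta$ be the fraction of vertices $a$ for which $f_a$ has a coordinate of low-degree influence at least $\tau$. Label each such $a$ with such a coordinate $l$.

By convexity, for at least a $\tau/2$ fraction of the neighbors $b$ of $a$, the coordinate $\pi_{ab}^{-1}(l)$ has low-degree influence at least $\tau/2$ on $f_b$. Each $f_b$ has at most $2d/\tau$ coordinates of this kind. Labeling $b$ with a random one satisfies at least a $\beta\tau^2/(4d)$ fraction of the edges in expectation. So $\beta\le\epsilon/2$ when $\epsilon'$ is small.

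By (2) and Jensen's inequality, the fraction of tuples inside $S$ is
$$\mathbb E_a\mathbb E\prod_{s\le k}f_a(x_s)\ \ge\ \mathbb E_a(\mathbb Ef_a)^k-\epsilon\ \ge\ (|S|/|V|)^k-\epsilon.$$
◀

### 3.3 Constructing the Scheduling Instance

We need two auxiliary objects. The first is a $B$-regular multigraph on $[N]$, with $B=2^{O(L)}$, whose random walk has all nontrivial eigenvalues at most $8^{-L}$ in absolute value. A power of an explicit constant-degree expander has this property [13].

The second is, for each $i$, a set $H_i\subseteq[B]^{k_i}$ that meets every product set whose $k_i$ factors all have density at least $\delta_i/4$ in $[B]$. There are at most $2^{BL}$ such products, and by (1) each has density at least $8^{-L}$. So $BL8^L$ random points meet all of them with positive probability. We fix such a set $H_i$, which depends only on $L$ and $i$.

The jobs are $J=V\times[N]$, with unit weights and release time 0. In each position of each list, number the occurrences of each $v$ from 1 to $N$. Consider a tuple $(v_1,\dots,v_{k_i})$ of $\mathcal T_i$ with occurrence numbers $(o_1,\dots,o_{k_i})$. For every $z\in H_i$, create a machine of type $i$ with $k_i$ tasks of length $p_i$. Its $s$-th task belongs to the job $(v_s,o)$, where $o$ is the $z_s$-th neighbor of $o_s$.

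Finally, give each job a unit task on a private machine, so that no job is empty. Tasks of one job on one machine can be merged without changing the problem. The total requirement of a job is at most
$$1+\sum_i k_i|H_i|\,B\,p_i=2^{O(L)}.\tag{3}$$
We apply Lemma 7 with $\epsilon$ so small that $\epsilon\le4^{-L}/2$ and $\epsilon\sum_ik_i|H_i|\le1/L$.

▶ **Lemma 8.** *In the Yes case, $\mathrm{OPT}\le(L^2/2+6L)|J|$.*

**Proof.** Give job $(v,o)$ the label $\theta(v)$, and let every machine process its tasks in order of increasing label. On a machine of type $i$ whose labels are spread, a task with label $\theta$ finishes by time
$$p_i(k_i\theta+2)\le\theta L^2+L(2\cdot2^i-\theta8^i)\le\theta L^2+2L/\sqrt\theta .$$
The last step is the inequality $2x-x^3\le2$ for $x=2^i\sqrt\theta$. This bound does not depend on $i$, and it also covers the private task. Its average over $\theta\in\Omega$ is at most $L^2/2+L^2/(2q)+4L\le L^2/2+5L$.

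Each list has $|J|$ tuples. Hence at most $\epsilon|J|\sum_ik_i|H_i|\le|J|/L$ jobs use a machine whose labels are not spread. By (1), these jobs finish by time $L^2$. They add at most $L|J|$ to the cost. ◀

▶ **Lemma 9.** *In the No case, $\mathrm{OPT}\ge(L^2-73L)|J|$.*

**Proof.** We first show that every $S\subseteq J$ of density at least $\delta_i$ contains all the jobs of some machine of type $i$.

Let $S_v=\{o:(v,o)\in S\}$ and $V'=\{v:|S_v|\ge\delta_iN/2\}$. Then $V'$ has density at least $\delta_i/2$. So at least a $(\delta_i/2)^{k_i}-\epsilon\ge4^{-L}/2$ fraction of $\mathcal T_i$ lies inside $V'$.

Call an occurrence of $v\in V'$ with number $o$ *poor* if less than a $\delta_i/4$ fraction of the edges at $o$ lead to $S_v$. For uniform $o$, this fraction has mean at least $\delta_i/2$ and variance at most $64^{-L}$. By Chebyshev's inequality and $\delta_i\ge2^{-L}$, the number $o$ is poor with probability at most $16\cdot16^{-L}$. Thus at most a $16L\cdot16^{-L}<4^{-L}/2$ fraction of the tuples have a poor occurrence.

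Some tuple inside $V'$ therefore has no poor occurrence. By the choice of $H_i$, one of its machines has all its jobs in $S$, as claimed.

Now fix a schedule, and let $t_i=L^2-8^iL$ for $0\le i\le h$, so that $t_h=0$. A machine of type $i$ has load $t_i$. Hence less than a $\delta_i$ fraction of the jobs finish before $t_i$. A job with $C_j\ge t_0$ has $L^2-C_j\le L$, and a job with $t_{i+1}\le C_j<t_i$ has $L^2-C_j\le8^{i+1}L$. The average of $L^2-C_j$ is therefore at most
$$L+8L\sum_{i\ge0}8^i2^{-2^i}\le73L,$$
because the series is $\frac12+2+4+2+\frac1{16}+\dots<9$. ◀

**Proof of Theorem 1.** By (3), we can choose $L=\Theta(\log g)$ so that each job has total requirement at most $g$. We have $W=|J|$ and
$$(2-200/L)(L^2/2+6L)+1<L^2-73L.$$
So a schedule of cost at most $(2-200/L)\,\mathrm{OPT}+W$ distinguishes the two cases of Lemma 7. ◀

## 4 Random Deadlines

Let $\gamma=10^{-3}$, let $m\ge8/\gamma$ be an integer, and put $\eta=1/m$ and $\kappa=1+\eta$. In this section we turn arbitrary *reference times* $R_j>0$ into random deadlines $D_j$. Lemma 10 shows that $D_j$ is smaller than $2R_j$ on average. Lemma 12 compares these deadlines with an arbitrary schedule. It shows that they allow each task, with high probability, an amount of processing that is affine in its job's completion time.

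### 4.1 Choosing the Deadlines

Draw $\omega$ uniformly from $[0,1)$, and let $\tau_b=\kappa^{b+\omega}$ for $b\in\mathbb Z$. *Block* $b$ is the interval $(\tau_b,\tau_{b+1}]$, of length $\eta\tau_b$.

For job $j$, let $\hat R_j=2\kappa R_j/(2\kappa-1)$. Define $b=b_j$ and $u_j\in[0,1)$ by
$$\frac1{\hat R_j}=\frac{1-u_j}{\tau_{b-1}}+\frac{u_j}{\tau_b}.\tag{4}$$
Let $d_j=1-u_j-\gamma$, and choose a sign $\chi_j$ and a position $t_j$ as follows.

- If $0<d_j\le3/8$, draw $\chi_j\in\{-1,1\}$ uniformly and independently, and set $t_j=1-d_j/(1-\chi_j/4)$. Note that $t_j\ge1/2$.
- Otherwise set $\chi_j=0$ and $t_j=\min\{1,u_j+\gamma\}$.

The deadline is $D_j=\tau_{b_j}(1+\eta t_j)$.

▶ **Lemma 10.** $\mathbb E[D_j]\le(2-\gamma\eta/2)R_j$.

**Proof.** We omit the index $j$. In the first case, the mean of $t-u$ over the sign is $\gamma-d/15$. In the second case, $t-u\le\gamma$.

By (4), $\tau_b/\hat R=1+\eta(1-u)$. The base-$\kappa$ logarithm of this ratio is uniform on $(0,1]$. So $1-u$ has density at least $\eta/(\kappa\ln\kappa)\ge1/2$ on $(0,1]$, and
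$$\mathbb E[t-u]\le\gamma-\frac12\int_0^{3/8}\frac x{15}\,dx\le-\gamma .$$
Moreover, $D=\hat R(1+\eta(1-u))(1+\eta t)\le\hat R(\kappa+\eta(t-u)+\eta^2)$. Since $\kappa\hat R\le2(1+\eta^2)R$ and $R\le\hat R\le2R$, we get $\mathbb E[D]\le(2+4\eta^2-\gamma\eta)R$. Finally, $\eta\le\gamma/8$. ◀

### 4.2 Exchanging Work

The next lemma is a fractional form of the multiple symmetric exchange property [11].

▶ **Lemma 11.** *Let $\mu\ge0$, let $x,x'\in\mu P$, and let $0\le a\le x$. There is a vector $0\le\phi\le x'$ such that $x-a+\phi$ and $x'-\phi+a$ both lie in $\mu P$.*

**Proof.** We may assume $\mu=1$. For $c\in P$, the set $P_c=\{z\ge0:z+c\in P\}$ is a polymatroid with rank function $A\mapsto\min_{A'\supseteq A}(\rho(A')-c(A'))$. We need $x'\in P_{x-a}+P_a$. The rank function of a sum of polymatroids is the sum of their rank functions [25, Chapter 44]. So it suffices to note that, for $A_1,A_2\supseteq A$,
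$$(x-a)(A_1)+a(A_2)+x'(A)\le x(A_1\cup A_2)+x'(A_1\cap A_2)\le\rho(A_1)+\rho(A_2).$$
◀

### 4.3 Constructing the Continuous Schedule

Define
$$\ell_j(s)=2\kappa(1-s/\hat R_j)=1-(2\kappa-1)\frac{s-R_j}{R_j}.$$

▶ **Lemma 12.** *Fix an integer schedule with completion times $C_j$. For each outcome of the random choices there are a set $Z\subseteq U$ and a continuous schedule that delivers at least $p_e\ell_j(C_j)$ units to every $e\in U_j\setminus Z$ by time $D_j$, for all $j$. Every task lies in $Z$ with probability at most $e^{-4\gamma^2m}$.*

**Proof.** Condition on $\omega$, and let $y$ be the rate function of the given schedule.

*The base schedule.* Let $\psi_b(s)=2\kappa(1-s/\tau_{b-1})_+$ for $s>0$, and let $K_b=\psi_{b+1}-\psi_b$. Then $K_b$ is supported on $(0,\tau_b]$, takes values in $[0,2\eta]$, and has integral $\eta\tau_b$. Hence
$$v=\frac1{\eta\tau_b}\int K_b(s)y(s)\,ds$$
lies in $P$. Its support contains only tasks released before $\tau_b$. Our schedule will have average rate $v$ in block $b$. Summing over earlier blocks, it then delivers $\int\psi_by$ by time $\tau_b$.

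*Rearranging block $b$.* Split $(0,\tau_b]$ into consecutive equal intervals $E_1,\dots,E_m$. For $1\le k\le m+1$, let $F_k=E_{k-1}\cup E_k$, where $E_0=E_{m+1}=\emptyset$. Put
$$\mu_k=\frac1{\eta\tau_b}\int_{F_k}K_b,\qquad x_k=\frac1{\eta\tau_b}\int_{F_k}K_b\,y .$$
Then $x_k\in\mu_kP$, $\mu_k\le4/m$, $\sum_k\mu_k=2$ and $\sum_kx_k=2v$.

Let $a_k^{\pm}$ be the restriction of $x_k$ to the tasks of jobs with $b_j=b$, $C_j\in E_k$ and $\chi_j=\pm1$. For each $0\le a\le x_k$, fix in advance a vector $\phi_k(a)$ given by Lemma 11 for $x=x_k$ and $x'=\mu_kv$. Define
$$Y^{\pm}=\frac14\sum_k\Big[\big(\mu_kv-\phi_k(a_k^{\pm})+a_k^{\pm}\big)+\big(x_k-a_k^{\mp}+\phi_k(a_k^{\mp})\big)\Big].$$
The $k$-th summand lies in $2\mu_kP$, so $Y^\pm\in P$. Both vectors are supported within the support of $v$. Moreover,
$$Y^\pm=v\pm\Big(\frac14\sum_k(a_k^+-a_k^-)-\xi\Big),\qquad\text{where }\ \xi=\frac14\sum_k\big(\phi_k(a_k^+)-\phi_k(a_k^-)\big).$$
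We run $Y^+$ in the first half of the block and $Y^-$ in the second half. The average rate is $v$, as promised. The first $t$ fraction of the block delivers
$$\eta\tau_b\big(tv+\min\{t,1-t\}(Y^+-v)\big).\tag{5}$$

*The exceptional tasks.* The summands of $\xi_e$ are independent, because they depend on the signs of disjoint sets of jobs. They are symmetric, because reversing those signs swaps $a_k^+$ and $a_k^-$. The $k$-th summand has absolute value at most $\mu_kv_e/4$, and $\sum_k\mu_k^2\le8/m$. Hoeffding's inequality gives
$$\Pr[\xi_e>2\gamma v_e]\le e^{-4\gamma^2m}.$$
Put $e\in U_j$ into $Z$ if this event occurs in block $b_j$.

*The amount delivered.* Fix $e\in U_j\setminus Z$ and let $b=b_j$. If $C_j>\tau_b$, then $\ell_j(C_j)<0$ and there is nothing to prove. Otherwise let $C_j\in E_k$. By (5), the amount delivered to $e$ by time $D_j$ is at least $\int(\psi_b+\alpha K_b)\,y_e$. Here $\alpha(s)=u_j$ if $\chi_j=0$, and otherwise
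$$\alpha(s)=t_j-\gamma+\tfrac14\chi_j(1-t_j)\,\mathbf 1[s\in F_k].$$
The function $y_e$ has integral $p_e$ and vanishes after $C_j$. So it suffices to prove $\psi_b(s)+\alpha(s)K_b(s)\ge\ell_j(C_j)$ for $s\le C_j$. By (4),
$$\psi_b+u_jK_b=(1-u_j)\psi_b+u_j\psi_{b+1}\ge\ell_j .$$

If $\chi_j=0$ or $s\in F_k$, then $\alpha(s)=u_j$ by the choice of $t_j$. The claim follows because $\ell_j$ is decreasing.

In the remaining case, $s\le C_j-\tau_b/m$. Since $\hat R_j\le\tau_b$, this gives $\ell_j(s)\ge\ell_j(C_j)+2\eta$. Also $\alpha(s)=t_j-\gamma\ge u_j-d_j/3\ge u_j-1/8$. As $K_b\le2\eta$, we conclude that
$$\psi_b(s)+\alpha(s)K_b(s)\ge\ell_j(s)-\eta/4\ge\ell_j(C_j).$$
◀

## 5 Finding the Reference Times

We use Lemma 12 only in the analysis, where we apply it to an optimal schedule with completion times $C_j^*$. When the deadlines are far from feasible, the lemma gives a direction from $R$ towards $C^*$. The algorithm follows these directions using multiplicative weights.

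Let $\zeta=\eta^2$. Choose $m=\Theta(\log g)$ large enough that $6g\,e^{-4\gamma^2m}\le\zeta^3$. Compute a 2-approximate schedule $y^0$ with completion times $C_j^0$. By trying $O(1/\zeta)$ values, we may assume that we know a number $B$ with $\mathrm{OPT}\le B\le(1+\zeta)\mathrm{OPT}$. For $e\in U_j$, let $c_e=w_jC_j^0/p_e$.

The algorithm maintains a probability vector $q$ on $J$, initially uniform. One round has three steps.

1. Set $R_j=Bq_j/w_j+\zeta C_j^0$, and draw deadlines $D$ as in Subsection 4.1.
2. Let $Q$ be the set of vectors that continuous schedules can deliver by these deadlines. Compute
$$\Delta=\min_{s\in Q}\sum_ec_e(p_e-s_e)_+=\max_{0\le\pi\le c}\ \min_{s\in Q}\ \pi\cdot(p-s),$$
together with an optimal $\pi$ and a schedule $y$ attaining the first minimum.
3. Update $q$ by the Hedge rule with gains $G_j=(2\kappa-1)\sum_{e\in U_j}\pi_ep_e/(w_jR_j)$.

The equality in step 2 is the minimax theorem. The step takes polynomial time by the ellipsoid method, since one rate vector in $P$ suffices for each interval between consecutive release times and deadlines. We suppress the routine rounding of real numbers to polynomially many bits.

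The gains lie in $[0,2g/\zeta]$. For every gain sequence in this range and every probability vector $q^*$, Hedge [9] makes the average of $G\cdot(q^*-q)$ over $N$ rounds at most $O\big((g/\zeta)\sqrt{\log|J|/N}\big)$. We run polynomially many rounds, so that this average is at most $\zeta^3$.

▶ **Lemma 13.** *The expected average of $\Delta$ over the rounds is at most $3\zeta^3\,\mathrm{OPT}$.*

**Proof.** Let $q^*_j=w_jC_j^*/\mathrm{OPT}$. Then $w_j(C_j^*-R_j)\le B(q_j^*-q_j)$. In a given round, let $s\in Q$ and $Z$ come from Lemma 12. Since $\ell_j(C_j^*)\le2\kappa\le3$, every $e\in U_j$ satisfies
$$p_e-s_e\le p_e\big(1-\ell_j(C_j^*)\big)+3p_e\mathbf 1[e\in Z].$$
Multiplying by $\pi_e\le c_e$ and summing gives
$$\Delta\le B\,G\cdot(q^*-q)+3\sum_jw_jC_j^0\,|U_j\cap Z|.$$
The first term averages to at most $2\zeta^3\mathrm{OPT}$. The second has expectation at most $6g\,e^{-4\gamma^2m}\mathrm{OPT}\le\zeta^3\mathrm{OPT}$. ◀

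**Proof of Theorem 2.** In each round, form the continuous schedule
$$t\mapsto(1-\zeta)\,y\big((1-\zeta)^2t\big)+\zeta\,y^0(\zeta t).$$
Call job $j$ *short* if $y$ delivers less than $(1-\zeta)p_e$ to some $e\in U_j$ by time $D_j$. The first term completes every other job by time $D_j/(1-\zeta)^2$. The second term completes every job by time $C_j^0/\zeta$. The short jobs satisfy $\sum w_jC_j^0\le\Delta/\zeta$. So the cost is at most
$$(1-\zeta)^{-2}\sum_jw_jD_j+\Delta/\zeta^2 .$$
Keep the best round. We have $\sum_jw_jR_j\le(1+3\zeta)\mathrm{OPT}$. By Lemmas 10 and 13, the expected cost is at most
$$\big(2-\gamma\eta/2+O(\eta^2)\big)\mathrm{OPT}=\big(2-\Omega(1/\log g)\big)\mathrm{OPT},$$
provided $m$ exceeds a suitable absolute constant.

Round the completion times up and apply Proposition 5. This gives an integer schedule and adds at most $W$ to the cost.

For concurrent open shop, use the unrounded completion times as deadlines and run preemptive Earliest Deadline First on each machine. This rule meets any feasible deadlines on a single machine. It switches tasks only at integer times, so no additive term arises. ◀

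## 6 Unit Length Tasks

We now prove Theorem 4. Let $K=\lceil2\log g/c_2\rceil$. If $W\le\mathrm{OPT}/K$, then Theorem 2 already gives ratio $2-\Omega(1/\log g)$. For the case $W>\mathrm{OPT}/K$ we construct two more schedules. The algorithm returns the best of the three. Put $\nu=1/(24K)$.

### 6.1 Strengthening the Linear Program

A solution of the time-indexed program of [14] consists of a rate vector in $P$ for each slot, respecting release times, and the distribution of a completion slot $X_j$ for each job. By each integer time $t$, every task of $j$ must receive at least $\Pr[X_j\le t]$ units. The objective is $\sum_jw_j\mathbb E[X_j]$.

Given a solution, define
$$M_j=\mathbb E[X_j]-\tfrac12,\qquad T_j=\lfloor2(1+\nu)M_j+\tfrac12\rfloor,\qquad z_j=\Pr[X_j>T_j].$$
Let $\mathcal H_g=1+\frac12+\dots+\frac1g$.

▶ **Lemma 14.** *In polynomial time one can find a solution of value at most $\mathrm{OPT}$ and a set $S\subseteq J$ such that the jobs outside $S$ can meet the deadlines $T_j$, and $\sum_{j\in S}w_jM_j\le \mathcal H_g\sum_jw_jM_jz_j$.*

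**Proof.** For any integer deadline vector $T$, the sets of tasks that can meet their deadlines form a matroid, by matroid union. Let $f(S)$ be the rank of $\bigcup_{j\in S}U_j$ in its dual, and write $f(j\mid S)=f(S\cup\{j\})-f(S)$. The jobs outside $S$ can meet their deadlines exactly when $f(S)=f(J)$. Applying submodularity to the set of late jobs shows that every integer schedule satisfies
$$\sum_jf(j\mid S)\Pr[X_j>T_j]\ge f(J)-f(S)\qquad\text{for all }T\text{ and }S.\tag{6}$$

Given a solution, compute its vector $T$ and run Wolsey's greedy algorithm [24]. It repeatedly adds the job that minimizes $w_jM_j/f(j\mid S)$, until $f(S)=f(J)$. Let $S_0=\emptyset,S_1,\dots$ be its sets and $\alpha_1\le\alpha_2\le\dots$ its ratios, with $\alpha_0=0$. If (6) holds for these sets, the greedy cost is
$$\sum_i(\alpha_i-\alpha_{i-1})\big(f(J)-f(S_{i-1})\big)\le\sum_jz_j\sum_i(\alpha_i-\alpha_{i-1})f(j\mid S_{i-1})\le \mathcal H_g\sum_jz_jw_jM_j .$$
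The last step is summation by parts. It uses $\alpha_if(j\mid S_{i-1})\le w_jM_j$ and the fact that the marginals are non-increasing integers bounded by $g$.

So each solution is either acceptable or yields a violated inequality (6). Add an upper bound on the objective and run the ellipsoid method with this test. If the bound is at least OPT, an optimal schedule satisfies every cut, and the method finds an acceptable solution. Binary search on the integer bound completes the proof. ◀

### 6.2 Constructing Two Integer Schedules

Take the solution from Lemma 14, and run each rate vector throughout its slot to get a continuous schedule $y$. Let $\tilde X_j$ be uniform in the slot $X_j$, so that its mean is $M_j$. By linear interpolation, $y$ delivers at least $\Pr[\tilde X_j\le t]$ to each task of $j$ by every real time $t$. Define
$$\beta_j=\mathbb E(\tilde X_j-2M_j)_+<M_j,\qquad\Gamma=\sum_jw_j\beta_j .$$
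The first schedule is good when $\Gamma$ is large, and the second when $\Gamma$ is small.

**The first schedule.** Consider the continuous schedule $t\mapsto\int_0^12\lambda\,y(\lambda t)\,d\lambda$. By time $D$, it delivers to each task of $j$ at least
$$2\int_0^1\Pr[\tilde X_j\le\lambda D]\,d\lambda=2-\frac{2M_j-2\,\mathbb E(\tilde X_j-D)_+}{D}.$$
This is at least 1 for $D=2M_j-2\beta_j$. Proposition 5 therefore gives an integer schedule $\sigma_1$ that completes $j$ by time $\lceil2M_j-2\beta_j\rceil$. This time is at most $4M_j$, and also at most $2\mathbb E[X_j]-2\beta_j$. Hence $\sigma_1$ costs at most $2\,\mathrm{OPT}-2\Gamma$.

**The second schedule.** Schedule the jobs outside $S$ by their deadlines $T_j$. After every $1/\nu$ slots, insert the next slot of $\sigma_1$, restricted to the jobs of $S$. Both schedules are only delayed, so release times are respected. A job outside $S$ finishes by $(1+\nu)T_j$, and a job in $S$ finishes by $8M_j/\nu$.

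If $X_j>T_j$, then $X_j-\frac12-2M_j>2\nu M_j$. Therefore $\beta_j\ge2\nu M_jz_j$, and Lemma 14 gives $\sum_{j\in S}w_jM_j\le \mathcal H_g\Gamma/(2\nu)$. We also have $\sum_jw_jT_j\le2(1+\nu)\mathrm{OPT}-W/2$. The cost is thus at most
$$(2+6\nu)\mathrm{OPT}-\frac W2+\frac{4\mathcal H_g\Gamma}{\nu^2}\ \le\ \Big(2-\frac1{4K}\Big)\mathrm{OPT}+\frac{4\mathcal H_g\Gamma}{\nu^2}.$$

If $\Gamma\le\nu^2\,\mathrm{OPT}/(32K\mathcal H_g)$, the second schedule has ratio at most $2-1/(8K)$. Otherwise the first has ratio $2-\Omega(1/(K^3\mathcal H_g))=2-\Omega(1/\log^4g)$. This proves Theorem 4. ◀
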